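# A Short Proof of a Corrected Convergence Bound for Smoothing Splines in Functional Linear Regression with Errors-in-Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Cardot, Crambes, Kneip and Sarda bound the distance between their functional Total Least Squares estimator and its noise-free counterpart by $O_P(\sigma_\delta/(n^{1/2}p^{1/2}\rho))$. As printed in their 2006 preprint, this statement is false. A corrected form is derived here from a single variance inequality. The Euclidean norm is replaced by the discrete $L^2$ norm or the supremum norm, a term for the roughness of the curves is added, and a growth condition is imposed. Under the original assumptions, the announced rate follows in these norms whenever it tends to zero and the roughness term does not exceed its order. Examples show that none of the three changes can be omitted.

**Key words** Functional Linear Model, Smoothing Splines, Errors-in-Variables, Total Least Squares, Effective Dimension.

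## 1 Introduction

When a scalar response is explained by a curve, the curve is usually recorded on a grid and with error. Cardot, Crambes, Kneip and Sarda [2] study this situation in the model

$$Y_i=\frac1p\sum_{j=1}^p\alpha(t_j)X_i(t_j)+\epsilon_i,\qquad W_i(t_j)=X_i(t_j)+\delta_{ij},\qquad i=1,\dots,n. \tag{1}$$

The points $t_j\in I=[0,1]$ have spacing $1/p$. The $\epsilon_i$ are i.i.d. and centered, with variance $\sigma_\epsilon^2$. The $\delta_{ij}$ are independent and centered, with variance $\sigma_\delta^2>0$, and the array $(\delta_{ij})$ is independent of the vector $(Y_i)$. The curves $X_i$ are non-random; for a random design, everything is conditional on them. Limits are taken as $n\to\infty$. The curves, $p$ and the smoothing parameter $\rho>0$ may depend on $n$.

The main result of [2], its Theorem 2, compares an estimator computed from the $W_i$ with the smoothing splines estimator computed from the $X_i$. It asserts, under assumptions $(H.1)$–$(H.3)$ recalled below, that

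$$\|\widehat{\boldsymbol\alpha}_{FTLS}-\widehat{\boldsymbol\alpha}_{FLS,X}\|=O_P\left(\frac{\sigma_\delta}{n^{1/2}p^{1/2}\rho}\right), \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm. We refer throughout to the preprint of July 11, 2006, and have not compared it with the journal version.

Relation (2) cannot be proved as printed, for three reasons.

- The norm must be normalized by $p^{-1/2}$. This agrees with the use made of (2) in comment (iii) of [2].
- The estimator of $\sigma_\delta^2$ has a bias, which enters the bound.
- Some growth condition is needed. The one invoked at the end of the proof in [2] is not enough.

We prove the theorem with these three repairs, and give a counterexample for each.

The argument of [2] expands the difference of two inverse matrices. It relies on entrywise stochastic bounds, on a perturbation inequality for inverses, on the eigenvalue asymptotics of Utreras [9] and on a convergence result from [5]. None of these is used here. We subtract the two normal equations and apply one scalar variance inequality, which handles the estimation of $\sigma_\delta^2$, the invertibility of the corrected matrix and the error itself.

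The closest later work is that of Crambes, Kneip and Sarda [3], who return to the corrected estimator for random designs and dense grids. As we recall it, their bound for the squared prediction semi-norm has order $1/(np\rho)+1/n$, so we claim no novelty for the term $1/(np\rho)$ below. Normalizing a perturbation by the regularized covariance matrix, and measuring it by an effective dimension, is a standard device in ridge regression: see [1] and [7]. Bounding a trace through point evaluations is a familiar reproducing kernel argument (see [10] for that framework). Regularized least squares with sub-Gaussian errors in the variables is treated in [6], and other estimators for noisy discretized curves in [8] and [11].

Section 2 covers the non-noisy case and section 3 states the main theorem. Section 4 compares its assumptions with those of [2], and section 5 states the counterexamples. Proofs are in section 6.

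## 2 The estimator in the non-noisy case

Fix $m\ge1$ and let $p\ge\max(m,3)$. We use the following classical fact (see [4]). Among the functions of the Sobolev space $H^m(I)$ with values $\boldsymbol w\in\mathbb R^p$ on the grid, exactly one minimizes $\int_I (f^{(m)})^2$. It is the natural spline $s_{\boldsymbol w}$, and it depends linearly on $\boldsymbol w$.

Let $\mathbf P$ be the orthogonal projection of $\mathbb R^p$ onto the discretized polynomials of degree less than $m$. Put $\|\boldsymbol w\|_p^2=\|\boldsymbol w\|^2/p$. The penalty matrix of [2] and [3] is the symmetric matrix $\mathbf A$ defined by

$$\|\boldsymbol w\|_A^2:=\frac1p\boldsymbol w^\tau\mathbf A\boldsymbol w=\|\mathbf P\boldsymbol w\|_p^2+\int_I s_{\boldsymbol w}^{(m)}(t)^2dt .$$

**Lemma 1** *There is a constant $C_1$, independent of $p$, such that $\sup_I s_{\boldsymbol w}^2\le C_1\|\boldsymbol w\|_A^2$ for all $\boldsymbol w$. Moreover, $\mathbf A$ is positive definite and $\mathrm{Tr}(\mathbf A^{-1})\le C_1$.*

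Let $\mathbf X,\mathbf W,\boldsymbol\delta$ be the $n\times p$ matrices of (1), let $\mathbf Y,\boldsymbol\epsilon$ be the corresponding vectors, and let $\boldsymbol\alpha=(\alpha(t_j))_j$. We rescale once and for all:

$$\mathbf Z=\frac{\mathbf X}{\sqrt{np}},\qquad \mathbf N=\frac{\boldsymbol\delta}{\sqrt{np}},\qquad \boldsymbol y=\frac{\mathbf Y}{\sqrt n},\qquad \boldsymbol a=\frac{\boldsymbol\alpha}{\sqrt p},\qquad \mathbf M=\mathbf Z^\tau\mathbf Z+\rho\mathbf A .$$

Then $\boldsymbol y=\mathbf Z\boldsymbol a+\boldsymbol\epsilon/\sqrt n$, and the smoothing splines estimator of [2] is

$$\widehat{\boldsymbol\alpha}_{FLS,X}=\sqrt p\,\widehat{\boldsymbol a},\qquad \mathbf M\widehat{\boldsymbol a}=\mathbf Z^\tau\boldsymbol y .$$

The prediction semi-norm is $\|\boldsymbol w\|_\Gamma^2=\|\mathbf X\boldsymbol w\|^2/(np^2)$. For $\boldsymbol w=\sqrt p\,\boldsymbol v$ we have

$$\|\boldsymbol w\|_p=\|\boldsymbol v\|,\qquad \|\boldsymbol w\|_\Gamma^2+\rho\|\boldsymbol w\|_A^2=\boldsymbol v^\tau\mathbf M\boldsymbol v. \tag{3}$$

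The slope is subject to the following assumption.

$(H.1)$ $\alpha$ is $m$ times differentiable and $\alpha^{(m)}\in L^2(I)$.

By minimality of the spline, $\|\boldsymbol\alpha\|_A^2\le\|\mathbf P\boldsymbol\alpha\|_p^2+\int_I(\alpha^{(m)})^2$, which is bounded in $p$. The next statement is essentially Theorem 1 of [2]. We reprove it so as to use no result of that paper.

**Theorem 1** *Assume $(H.1)$, and let $\boldsymbol w=\mathbb E\widehat{\boldsymbol\alpha}_{FLS,X}-\boldsymbol\alpha$. For all $n$, $\rho$ and $\mathbf X$,*

$$\|\boldsymbol w\|_\Gamma^2+\rho\|\boldsymbol w\|_A^2\le\rho\|\boldsymbol\alpha\|_A^2,\qquad \mathbb E\|\widehat{\boldsymbol\alpha}_{FLS,X}-\mathbb E\widehat{\boldsymbol\alpha}_{FLS,X}\|_p^2\le\frac{\sigma_\epsilon^2\,\mathrm{Tr}(\mathbf A^{-1})}{n\rho}.$$

## 3 The Total Least Squares estimator

Let $\boldsymbol e_1,\dots,\boldsymbol e_p$ be the canonical basis, and consider the unit vectors $\boldsymbol h_j=(\boldsymbol e_{j-1}-2\boldsymbol e_j+\boldsymbol e_{j+1})/\sqrt6$. The variance estimator of [5] and its noise-free analogue are

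$$\widehat\sigma_\delta^2=\frac1{n(p-2)}\sum_{j=2}^{p-1}\|\mathbf W\boldsymbol h_j\|^2,\qquad b=\frac1{n(p-2)}\sum_{j=2}^{p-1}\|\mathbf X\boldsymbol h_j\|^2 .$$

Thus $b$ measures the roughness of the curves, and it is the bias of $\widehat\sigma_\delta^2$. The estimator (21) of [2] is $\widehat{\boldsymbol\alpha}_{FTLS}=\sqrt p\,\widetilde{\boldsymbol a}$, where

$$\widetilde{\mathbf M}\widetilde{\boldsymbol a}=(\mathbf Z+\mathbf N)^\tau\boldsymbol y,\qquad \widetilde{\mathbf M}=(\mathbf Z+\mathbf N)^\tau(\mathbf Z+\mathbf N)+\rho\mathbf A-\frac{\widehat\sigma_\delta^2}{p}\mathbf I .$$

The two remaining assumptions of [2] are the following.

$(H.2)$ $|X_i(t_j)|\le C_4$ for all $i,j,n,p$.

$(H.3)$ $\mathbb E(\delta_{ir}^2\delta_{is}^2)\le C_5$ for all $i,r,s$.

Assumption $(H.2)$ gives $b\le 8C_4^2/3$. From now on, $C$ denotes constants that do not depend on $n$, $p$ or $\rho$. Define the random matrix $\mathbf D$ by

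$$\widetilde{\mathbf M}=\mathbf M-\frac bp\mathbf I+\mathbf D .$$

**Proposition 1** *Under $(H.2)$ and $(H.3)$, we have $\widehat\sigma_\delta^2=\sigma_\delta^2+b+O_P(n^{-1/2})$ and, for all non-random $\boldsymbol u,\boldsymbol v\in\mathbb R^p$,*

$$\mathbb E(\boldsymbol u^\tau\mathbf D\boldsymbol v)^2\le\frac{C\sigma_\delta^2}{np}\Big(\|\mathbf Z\boldsymbol u\|^2\|\boldsymbol v\|^2+\|\boldsymbol u\|^2\|\mathbf Z\boldsymbol v\|^2+\frac1p\|\boldsymbol u\|^2\|\boldsymbol v\|^2\Big). \tag{4}$$

The hat matrix $\mathbf Z\mathbf M^{-1}\mathbf Z^\tau$ has eigenvalues in $[0,1]$. Its trace $d$, the effective dimension, therefore satisfies $d\le\min(n,p)$. Our growth condition is

$$(H.4)\qquad \frac1{p\rho}\Big(\frac1{\sqrt n}+\frac dn+b\Big)\longrightarrow0 .$$

**Theorem 2** *Assume $(H.1)$–$(H.4)$. Then $\widetilde{\mathbf M}$ is positive definite with probability tending to one, and $\mathbf U=\widehat{\boldsymbol\alpha}_{FTLS}-\widehat{\boldsymbol\alpha}_{FLS,X}$ satisfies*

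$$\|\mathbf U\|_\Gamma^2+\rho\|\mathbf U\|_A^2=O_P\Big(\frac{\sigma_\delta^2}{np\rho}+\frac{b^2}{p^2\rho}\Big). \tag{5}$$

*Consequently,*

$$\|\mathbf U\|_p\le\sup_I|s_{\mathbf U}|=O_P\Big(\frac{\sigma_\delta}{n^{1/2}p^{1/2}\rho}+\frac b{p\rho}\Big). \tag{6}$$

*If also $b=O(\sqrt{p/n})$, the rate (2) holds for $\|\mathbf U\|_p$, for $\|\mathbf U\|_\Gamma$, and for the $L^2$ and supremum norms of $s_{\mathbf U}$.*

## 4 Comments on the assumptions

(i) Condition $(H.4)$ holds whenever the rate in (6) tends to zero, because $n^{-1/2}$ and $d/n$ are both at most $\sqrt{p/n}$. It also holds whenever $p\rho\to\infty$.

(ii) The condition $b=O(\sqrt{p/n})$ follows from $(H.2)$ alone if $n=O(p)$. For uniformly Lipschitz curves it suffices that $n=O(p^5)$. For curves with uniformly bounded second derivatives it suffices that $n=O(p^9)$.

(iii) The proof in [2] uses two facts that are absent from its statement. One is $n^{1/2}p\rho\to\infty$. The other is $\widehat\sigma_\delta^2-\sigma_\delta^2=O_P(n^{-1/2}p^{-1})$, which forces $b=O(n^{-1/2})$ by proposition 1. If both are granted, the roughness term in (6) is negligible and $(H.4)$ reduces to $d=o(np\rho)$.

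This last condition is then automatic when $n\rho$ stays away from zero, that is, when the variance bound of theorem 1 stays bounded. Indeed, with $\|\cdot\|_F$ the Frobenius norm,

$$d\le\|\mathbf Z\|_F\|\mathbf Z\mathbf M^{-1}\|_F\le C_4\big(\mathrm{Tr}\,\mathbf M^{-1}\big)^{1/2}\le C_4(C_1/\rho)^{1/2}=O(\sqrt n).$$

Proposition 2(c) shows that the condition on $d$ cannot be deleted in general.

(iv) Under $(H.4)$, the rate in (5) is $O(1/(n\rho))+o(\rho)$. Since $\|\cdot\|_\Gamma\le C_4\|\cdot\|_p$, theorems 1 and 2 give, under $(H.1)$–$(H.4)$,

$$\|\widehat{\boldsymbol\alpha}_{FTLS}-\boldsymbol\alpha\|_\Gamma^2=O_P\Big(\rho+\frac1{n\rho}\Big).$$

In particular, the rate $n^{-1/2}$ announced in [2] for $\rho\sim n^{-1/2}$ and $p\rho\to\infty$ is valid under $(H.1)$–$(H.3)$ alone.

## 5 Counterexamples to the printed statement

The following result is not used in the proof of theorem 2. Write $\eta=1/(n^{1/2}p^{1/2}\rho)$.

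**Proposition 2** *Let all the $\epsilon_i$ and $\delta_{ij}$ be independent standard normal variables, and let $p\to\infty$. Assumptions $(H.1)$–$(H.3)$ hold in each of the following cases.*

*(a) (The norm.) Let $X_i=0$, $\alpha=0$ and $\eta\to0$. Then $(H.4)$ holds, $b=0$, and $\|\mathbf U\|_p\ge(1+o_P(1))|\zeta|\eta$ with $\zeta$ standard normal. So the first term of (6) is attained, and the Euclidean bound (2) fails by a factor $\sqrt p$.*

*(b) (The roughness term.) Let $X_i(t)=t^2$, $\alpha=1$, $\rho=1$ and $n/p^9\to\infty$. Then $(H.4)$ holds and $\eta=o(b/(p\rho))$. For some $c>0$, we have $\|\mathbf U\|_p\ge c\,b/(p\rho)$ with probability tending to one.*

*(c) (The growth condition.) Let $m=1$, $\alpha=0$, $p=n^3$ and $\rho=1/(2p)$, so that $n^{1/2}p\rho\to\infty$. There are designs, depending on $n$, for which $b=O(n^{-8})$ and $\|\mathbf U\|_p/\eta\to\infty$ in probability.*

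## 6 Proofs

### 6.1 Proof of lemma 1

For a function $f$, let $\boldsymbol f$ be its vector of grid values. On the finite-dimensional space of polynomials $q$ of degree less than $m$, the map $q\mapsto\|\boldsymbol q\|_p$ is a norm, and it converges to the $L^2$ norm as $p\to\infty$. Hence $\sup_I|q|\le c\|\boldsymbol q\|_p$, with $c$ independent of $p$.

Write $s_{\boldsymbol w}=q+g$, where $q$ is the Taylor polynomial of degree $m-1$ at $0$. Then $\sup_I|g|\le J:=\|s_{\boldsymbol w}^{(m)}\|_{L^2}$ and $\boldsymbol q=\mathbf P\boldsymbol w-\mathbf P\boldsymbol g$. Therefore

$$\sup_I|s_{\boldsymbol w}|\le c\,(\|\mathbf P\boldsymbol w\|_p+J)+J\le C_1^{1/2}\|\boldsymbol w\|_A,\qquad C_1=c^2+(1+c)^2 .$$

In particular $w_j^2\le C_1\boldsymbol w^\tau\mathbf A\boldsymbol w/p$, so $\mathbf A$ is positive definite. The choice $\boldsymbol w=\mathbf A^{-1}\boldsymbol e_j$ gives $(\mathbf A^{-1})_{jj}\le C_1/p$, and we sum over $j$. ∎

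### 6.2 Proof of theorem 1

We have $\widehat{\boldsymbol a}-\boldsymbol a=-\rho\mathbf M^{-1}\mathbf A\boldsymbol a+\mathbf M^{-1}\mathbf Z^\tau\boldsymbol\epsilon/\sqrt n$. Since $\mathbf M^{-1}\preceq(\rho\mathbf A)^{-1}$ and $\mathbf Z^\tau\mathbf Z\preceq\mathbf M$,

$$\rho^2\boldsymbol a^\tau\mathbf A\mathbf M^{-1}\mathbf A\boldsymbol a\le\rho\,\boldsymbol a^\tau\mathbf A\boldsymbol a,\qquad \frac{\sigma_\epsilon^2}n\mathrm{Tr}(\mathbf M^{-1}\mathbf Z^\tau\mathbf Z\mathbf M^{-1})\le\frac{\sigma_\epsilon^2}{n\rho}\mathrm{Tr}(\mathbf A^{-1}).$$

By (3), these are the two assertions. ∎

### 6.3 Proof of proposition 1

Put $\boldsymbol\Delta=\mathbf Z^\tau\mathbf N+\mathbf N^\tau\mathbf Z+(\mathbf N^\tau\mathbf N-\sigma_\delta^2\mathbf I/p)$. The entries of $\mathbf N$ are uncorrelated with variance $\sigma_\delta^2/(np)$. So, for non-random vectors,

$$\mathbb E(\boldsymbol x^\tau\mathbf N\boldsymbol v)^2=\frac{\sigma_\delta^2}{np}\|\boldsymbol x\|^2\|\boldsymbol v\|^2. \tag{7}$$

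The rows $\boldsymbol\delta_i$ of $\boldsymbol\delta$ are independent, and expanding the fourth power gives $\mathbb E(\boldsymbol\delta_i^\tau\boldsymbol u)^4\le3C_5\|\boldsymbol u\|^4$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big(\boldsymbol u^\tau(\mathbf N^\tau\mathbf N-\sigma_\delta^2\mathbf I/p)\boldsymbol v\big)^2=\frac1{n^2p^2}\sum_{i=1}^n\mathrm{Var}\big((\boldsymbol\delta_i^\tau\boldsymbol u)(\boldsymbol\delta_i^\tau\boldsymbol v)\big)\le\frac{3C_5}{np^2}\|\boldsymbol u\|^2\|\boldsymbol v\|^2 .$$

Together with (7), this proves (4) with $\boldsymbol\Delta$ in place of $\mathbf D$.

Let $\theta$ be the average of the $p-2$ numbers $\boldsymbol h_j^\tau\boldsymbol\Delta\boldsymbol h_j$. The definitions give

$$\widehat\sigma_\delta^2=\sigma_\delta^2+b+p\theta,\qquad \mathbf D=\boldsymbol\Delta-\theta\mathbf I .$$

The average of the $\|\mathbf Z\boldsymbol h_j\|^2$ is $b/p$, and $b$ is bounded. Jensen's inequality and the bound just proved for $\boldsymbol\Delta$ thus give $\mathbb E\theta^2\le C\sigma_\delta^2/(np^2)$. Both assertions follow. ∎

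### 6.4 Proof of theorem 2

Subtracting the two normal equations gives

$$\widetilde{\mathbf M}(\widetilde{\boldsymbol a}-\widehat{\boldsymbol a})=\boldsymbol\xi:=\mathbf N^\tau\boldsymbol y-\mathbf D\widehat{\boldsymbol a}+\frac bp\widehat{\boldsymbol a}. \tag{8}$$

Let $\mathbf R=\mathbf M^{-1/2}$. Its columns $\boldsymbol r_k$ satisfy

$$\sum_k\|\boldsymbol r_k\|^2=\mathrm{Tr}\,\mathbf M^{-1}\le \frac{C_1}\rho,\qquad \sum_k\|\mathbf Z\boldsymbol r_k\|^2=d .$$

Since $\|\mathbf Z\|_F\le C_4$, we also have $d\le C/\rho$. Summing (4) over $\boldsymbol u=\boldsymbol r_k$, we obtain, for non-random $\boldsymbol v$,

$$\mathbb E\|\mathbf R\mathbf D\boldsymbol v\|^2\le\frac{C\sigma_\delta^2}{np}\Big[\Big(d+\frac1{p\rho}\Big)\|\boldsymbol v\|^2+\frac1\rho\|\mathbf Z\boldsymbol v\|^2\Big]. \tag{9}$$

We apply (9) once to each side of (8).

*The matrix.* Sum (9) over $\boldsymbol v=\boldsymbol r_k$. By $(H.4)$,

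$$\mathbb E\|\mathbf R\mathbf D\mathbf R\|_F^2\le\frac{C\sigma_\delta^2}{np\rho}\Big(d+\frac1{p\rho}\Big)\to0,\qquad \frac bp\|\mathbf M^{-1}\|\le\frac{C_1b}{p\rho}\to0 .$$

So, with probability tending to one, $\mathbf R\widetilde{\mathbf M}\mathbf R=\mathbf I+\mathbf R\mathbf D\mathbf R-(b/p)\mathbf M^{-1}\succeq\mathbf I/2$. On this event $\widetilde{\mathbf M}$ is positive definite, and (3) and (8) give

$$\|\mathbf U\|_\Gamma^2+\rho\|\mathbf U\|_A^2=\|(\mathbf R\widetilde{\mathbf M}\mathbf R)^{-1}\mathbf R\boldsymbol\xi\|^2\le4\|\mathbf R\boldsymbol\xi\|^2. \tag{10}$$

*The right-hand side.* The hat matrix is a contraction, so $\mathbb E\|\mathbf Z\widehat{\boldsymbol a}\|^2\le\mathbb E\|\boldsymbol y\|^2\le C$. Theorem 1 and lemma 1 give $\mathbb E\|\widehat{\boldsymbol a}\|^2\le C(1+1/(n\rho))$. Moreover, since $d\le n$ and $np\rho\to\infty$,

$$\Big(d+\frac1{p\rho}\Big)\Big(1+\frac1{n\rho}\Big)=d+\frac1\rho\Big(\frac dn+\frac1p+\frac1{np\rho}\Big)\le\frac C\rho .$$

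The vectors $\boldsymbol y$ and $\widehat{\boldsymbol a}$ are independent of $\boldsymbol\delta$, so (7) and (9) apply conditionally on $\mathbf Y$. Hence

$$\mathbb E\|\mathbf R\mathbf N^\tau\boldsymbol y\|^2+\mathbb E\|\mathbf R\mathbf D\widehat{\boldsymbol a}\|^2\le\frac{C\sigma_\delta^2}{np\rho},\qquad \mathbb E\Big\|\frac bp\mathbf R\widehat{\boldsymbol a}\Big\|^2\le\frac{Cb^2}{p^2\rho}+\frac C{np\rho}\cdot\frac{b^2}{p\rho}.$$

As $b^2/(p\rho)\to0$, Markov's inequality and (10) prove (5). Lemma 1 gives (6). The last assertion follows from (6) and $\|\cdot\|_\Gamma\le C_4\|\cdot\|_p$. ∎

### 6.5 Proof of proposition 2

Let $\boldsymbol\psi=p^{-1/2}(1,\dots,1)^\tau$, so that $\mathbf A\boldsymbol\psi=\boldsymbol\psi$. By (8),

$$\|\mathbf U\|_p\ge|\boldsymbol\psi^\tau\boldsymbol\xi|\,/\,\|\widetilde{\mathbf M}\boldsymbol\psi\|. \tag{11}$$

Summing (4) over $\boldsymbol u=\boldsymbol e_j$ gives $\mathbb E\|\mathbf D\boldsymbol\psi\|^2\le C\big(1/(np)+\|\mathbf Z\boldsymbol\psi\|^2/n\big)$.

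(a) Here $\mathbf Z=0$ and $\widehat{\boldsymbol a}=0$. Thus $\boldsymbol\psi^\tau\boldsymbol\xi=\zeta\|\boldsymbol y\|/\sqrt{np}$, where $\zeta$ is standard normal and $\|\boldsymbol y\|\to1$ in probability. Also $\|\widetilde{\mathbf M}\boldsymbol\psi\|=\rho+O_P((np)^{-1/2})=\rho(1+o_P(1))$. We conclude by (11).

(b) Here $b=2/(3p^4)$, so $\eta=(np)^{-1/2}=o(b/p)$. With $\boldsymbol z=p^{-1/2}(t_j^2)_j$, we have $\mathbf M=\boldsymbol z\boldsymbol z^\tau+\mathbf A$ and $\mathbf Z^\tau\boldsymbol y=\overline Y\boldsymbol z$, where $\overline Y$ is the mean response. Both $\boldsymbol\psi^\tau\boldsymbol z$ and $\overline Y$ tend to $1/3$, the latter in probability. Hence

$$\boldsymbol\psi^\tau\widehat{\boldsymbol a}=\frac{\overline Y\,\boldsymbol\psi^\tau\boldsymbol z}{1+\boldsymbol z^\tau\mathbf A^{-1}\boldsymbol z}\ge\frac{1/9+o_P(1)}{1+C_1}.$$

By (4) and (7), $\boldsymbol\psi^\tau\boldsymbol\xi=(b/p)\boldsymbol\psi^\tau\widehat{\boldsymbol a}+O_P((np)^{-1/2})$. Since $\|\widetilde{\mathbf M}\boldsymbol\psi\|\le2+o_P(1)$, we conclude by (11).

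(c) For $m=1$, we have $\boldsymbol w^\tau\mathbf A\boldsymbol w=\|\mathbf P\boldsymbol w\|^2+p^2\sum_j(w_{j+1}-w_j)^2$. Besides $\boldsymbol\psi$, the orthonormal eigenvectors of $\mathbf A$ and their eigenvalues are

$$\boldsymbol\psi_k=\Big(\sqrt{\tfrac2p}\cos\tfrac{\pi k(j-1/2)}p\Big)_j,\qquad \mu_k=4p^2\sin^2\frac{\pi k}{2p}\in[4k^2,\pi^2k^2],\qquad 1\le k<p .$$

Put $\beta_k=\rho\mu_k-1/p\in[k^2/p,5k^2/p]$, and take $\beta_i^{1/2}\boldsymbol\psi_i^\tau$ as the $i$-th row of $\mathbf Z$. Then $X_i(t_j)^2\le10$ and $b=O((n/p)^4)=O(n^{-8})$. Proposition 1 gives $\varepsilon:=|\widehat\sigma_\delta^2-1|=O_P(n^{-1/2})$. For large $n$, the determinant of $\widetilde{\mathbf M}$ is a polynomial in $\boldsymbol\delta$ that is non-zero at $\boldsymbol\delta=0$, so $\widetilde{\mathbf M}$ is almost surely invertible.

In the eigenbasis, write $\mathbf Z+\mathbf N=(\boldsymbol g,\mathbf V)$. The first column $\boldsymbol g=\mathbf N\boldsymbol\psi$ is independent of $\mathbf V$, and $p\|\boldsymbol g\|^2=1+O_P(n^{-1/2})$. We work on the event $\varepsilon<1/2$ and set

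$$\mathbf B=\mathrm{diag}(\rho\mu_k-\widehat\sigma_\delta^2/p),\qquad \mathbf H=\mathbf I+\mathbf V\mathbf B^{-1}\mathbf V^\tau .$$

Eliminating the other coordinates from the normal equations gives

$$\boldsymbol\psi^\tau\widetilde{\boldsymbol a}=\frac{\boldsymbol g^\tau\mathbf H^{-1}\boldsymbol y}{\rho-\widehat\sigma_\delta^2/p+\boldsymbol g^\tau\mathbf H^{-1}\boldsymbol g},\qquad \boldsymbol\psi^\tau\widehat{\boldsymbol a}=0. \tag{12}$$

Let $\mathbf H_0$ be defined like $\mathbf H$, with $\mathbf B_0=\mathrm{diag}(\beta_k)$ in place of $\mathbf B$. Since $\beta_k\ge1/p$,

$$(1-\varepsilon)\mathbf H_0^{-1}\preceq\mathbf H^{-1}\preceq(1+\varepsilon)\mathbf H_0^{-1}.$$

Next, $\mathbf V\mathbf B_0^{-1/2}=(\mathbf I_n,\mathbf 0)+\mathbf Q$ with $\mathbb E\|\mathbf Q\|_F^2=\sum_k(p\beta_k)^{-1}\le\pi^2/6$. Therefore $\|\mathbf H_0-2\mathbf I\|_F=O_P(1)$. As $\mathbf H_0\succeq\mathbf I$, the matrix $\mathbf S=\mathbf H_0^{-1}-\mathbf I/2$ also satisfies $\|\mathbf S\|_F=O_P(1)$. Moreover $\mathbb E(|\boldsymbol g^\tau\mathbf S\boldsymbol g|\mid\mathbf V)\le\sqrt n\,\|\mathbf S\|_F/(np)$.

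It follows that $p\,\boldsymbol g^\tau\mathbf H^{-1}\boldsymbol g=1/2+O_P(n^{-1/2})$. Since $p\rho=1/2$, the denominator in (12) is $O_P(n^{-1/2}p^{-1})$.

Given $\boldsymbol\delta$, the numerator is centered normal, with standard deviation at least $\|\boldsymbol g\|/(\sqrt n\,\|\mathbf H\|)$, and $\|\mathbf H\|=O_P(1)$. Hence $1/\|\mathbf U\|_p\le1/|\boldsymbol\psi^\tau\widetilde{\boldsymbol a}|=O_P(p^{-1/2})$. Since $\eta=2\sqrt{p/n}$, we obtain $\eta/\|\mathbf U\|_p=O_P(n^{-1/2})$. ∎

## References

[1] Caponnetto, A. and De Vito, E. (2007). Optimal Rates for the Regularized Least-Squares Algorithm. *Foundations of Computational Mathematics*, **7**, 331-368.

[2] Cardot, H., Crambes, C., Kneip, A. and Sarda, P. (2006). Smoothing Splines Estimators in Functional Linear Regression with Errors-in-Variables. Preprint of July 11, 2006. Journal version: *Computational Statistics and Data Analysis*, **51** (2007), 4832-4848.

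[3] Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing Splines Estimators for Functional Linear Regression. *The Annals of Statistics*, **37**, 35-72.

[4] Eubank, R.L. (1988). *Spline Smoothing and Nonparametric Regression*. Marcel Dekker.

[5] Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986). Residual Variance and Residual Pattern in Nonlinear Regression. *Biometrika*, **73**, 625-633.

[6] Hirshberg, D.A. (2021). Least Squares with Error in Variables. arXiv:2104.08931.

[7] Hsu, D., Kakade, S.M. and Zhang, T. (2014). Random Design Analysis of Ridge Regression. *Foundations of Computational Mathematics*, **14**, 569-600.

[8] Sphabmixay, S. (2026). Optimal Estimation for Functional Linear Regression with Noisy Discretized Data. arXiv:2609.08671.

[9] Utreras, F. (1983). Natural Spline Functions, their Associated Eigenvalue Problem. *Numerische Mathematik*, **42**, 107-117.

[10] Wahba, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

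[11] Yan, S. and Yao, F. (2026). Functional Linear Regression from Sparse to Dense Designs: a Pooling-Ridge Method and Minimax Optimality. arXiv:2608.25468.
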